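\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{proposition}[global]{Proposition}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\dpt}{\mathrm{dp}(\mathbf{L},{}^*)}
\newcommand{\gr}[2]{{}^{#1\!}/#2}

\begin{document}

\title{On simultaneous saturation of antecedents of graded attribute
  implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the transformation which takes a non-redundant set of graded
  attribute implications with saturated consequents and replaces every
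  antecedent by its closure under the remaining formulas. Vychodil proved
  that for finite sets under globalization the outcome is an equivalent set
  with witnessed non-redundancy, and conjectured the same for finite
  \L ukasiewicz chains with the identity hedge. We assign a depth to each
  complete residuated lattice with a hedge and show that it is exactly the
  worst-case number of equivalence-preserving rounds of simultaneous
  replacements which a finite set of this kind needs to become witnessed.
  For a finite lattice, the depth is the length of a longest chain of
  idempotents fixed by the hedge. The original transformation is correct for
  all such finite sets if and only if the depth is one. This proves the
  conjecture, for every hedge and also for the standard \L ukasiewicz
  algebra. We further determine the lattices and hedges for which the
  transformation is correct on sets of any cardinality.
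\end{abstract}

\section{Introduction}
This paper is concerned with the construction of bases of if-then rules in
formal concept analysis~\cite{GaWi} of data with grades. The rules, called
graded attribute implications~\cite{BeVy}, are formulas such as
\begin{align*}
  \{\gr{0.8}{\text{\emph{humid}}},\gr{0.6}{\text{\emph{cold}}}\}
  \Rightarrow \{\gr{0.7}{\text{\emph{foggy}}}\}.
\end{align*}
Their meaning depends on a residuated lattice $\mathbf{L}$ of truth degrees
and on a hedge~${}^*$, which decides how much a rule says about objects that
meet its antecedent only in part. The graded counterparts of
Guigues--Duquenne bases~\cite{GuDu} are the bases given by systems of
pseudo-intents. Vychodil~\cite{Vy1} identified them as the non-redundant bases
with saturated consequents whose non-redundancy is \emph{witnessed}, meaning
that each antecedent is a model of all the other formulas.

The main theorem of~\cite{Vy1} produces such sets by an explicit formula. One
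starts with a finite non-redundant set with saturated consequents and closes
all antecedents at once, each under the remaining formulas. The difficulty is
that the formulas which justify one replacement are being weakened by the
others, so the outcome may have more models than the input. The theorem says
that this does not happen under globalization. The same paper gives a
counterexample over a G\"odel chain and conjectures, on the basis of
experiments, that no counterexample exists over finite \L ukasiewicz chains
with the identity hedge. The sequel~\cite{Vy2} treats all finite lattices and
all hedges, but it does so by changing only one antecedent at a time.

We determine how much can be done simultaneously, for every complete
residuated lattice and every hedge. The answer is given by a number
$\dpt \in \{1,2,\ldots,\infty\}$ which we call the \emph{depth}. In the
following summary, all sets of formulas are non-redundant, have saturated
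consequents, and use finitely many attributes.
\begin{itemize}
\item
  A \emph{round} closes a chosen collection of antecedents at once and is
  required to preserve equivalence. If the depth is finite, every finite set
  becomes witnessed in $\dpt$ rounds, however many formulas it has. No
  smaller bound is valid, and for infinite depth there is no uniform bound
  (Theorem~\ref{th:main}).
\item
  The transformation of~\cite{Vy1} is correct for all finite sets if and only
  if $\dpt = 1$. Otherwise it fails on two formulas in three attributes
  (Theorem~\ref{th:one}). In particular, it is correct for finite sets over
  finite \L ukasiewicz chains and over the standard \L ukasiewicz algebra,
  with any hedge (Corollary~\ref{cor:luk}).
\item
  The transformation is correct for all sets, finite or not, if and only if
  $\mathbf{L}$ has no infinite descending chain and the hedge fixes no
  idempotent other than $0$ and $1$ (Theorem~\ref{th:inf}).
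\end{itemize}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:survey}
states the earlier results. The theorems are proved in
Section~\ref{sec:results}. Section~\ref{sec:notes} evaluates the depth for the
usual structures of degrees and comments on the scope of the results.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$
is a complete residuated lattice with $0 \ne 1$. Thus, $L$ is a complete
lattice with bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative
monoid, and $a \otimes b \leq c$ iff $a \leq b \rightarrow c$. Powers $a^n$
are taken with respect to $\otimes$. An element $a$ is idempotent if $a^2 = a$
and nilpotent if $a^n = 0$ for some $n$. The standard \L ukasiewicz algebra is
$[0,1]$ with $a \otimes b = \max\{0,a+b-1\}$, and the finite \L ukasiewicz
chains are its subalgebras $\{0,\frac{1}{n},\ldots,1\}$.

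A hedge is a map ${}^*\!: L \to L$ satisfying $1^* = 1$, $a^* \leq a$,
$a^{**} = a^*$, and $(a \rightarrow b)^* \leq a^* \rightarrow b^*$. Examples
are the identity and the globalization, which sends every $a \ne 1$ to $0$.
We write
\begin{align*}
  H = \{c \in L;\, c^* = c\}.
\end{align*}
Hedges are isotone, since $a \leq b$ gives
$1 = (a \rightarrow b)^* \leq a^* \rightarrow b^*$. Hence, for $c \in H$, we
have $c \leq a$ iff $c \leq a^*$. The set $H$ contains $0$ and $1$, and it
is closed under~$\otimes$. Indeed, $c,d \in H$ satisfy
$c \leq (d \rightarrow (c \otimes d))^* \leq d \rightarrow (c \otimes d)^*$.

Let $Y$ be a finite non-empty set of attributes. Elements of $L^Y$ are called
$\mathbf{L}$-sets. The symbols $\subseteq$, $\cap$, $\cup$, $c \otimes A$, and
$c \rightarrow A$ are understood componentwise, and $\subset$ is strict
inclusion. We write, e.g., $\{p,\gr{a}{q}\}$ for the $\mathbf{L}$-set with
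value $1$ at $p$, value $a$ at $q$, and value $0$ elsewhere. The subsethood
degree is $S(A,M) = \bigwedge_{y \in Y}(A(y) \rightarrow M(y))$. For
$c \in H$,
\begin{align}
  c \leq S(A,M)^* \quad\text{iff}\quad
  c \otimes A \subseteq M \quad\text{iff}\quad
  A \subseteq c \rightarrow M.
  \label{eqn:adj}
\end{align}

A graded (or fuzzy) attribute implication, shortly a FAI, is an expression
$A \Rightarrow B$ with antecedent $A \in L^Y$ and consequent $B \in L^Y$. An
$\mathbf{L}$-set $M$ is a model of $A \Rightarrow B$ if
$S(A,M)^* \leq S(B,M)$. By~\eqref{eqn:adj}, this amounts to
\begin{align}
  \text{for all } c \in H\!:\quad
  c \otimes A \subseteq M \text{ implies } c \otimes B \subseteq M.
  \label{eqn:mod}
\end{align}
A set $\Gamma$ of FAIs is called a theory, and $\Mod(\Gamma)$ is the set of
common models of its members. Theories are equivalent if they have the same
models. We use the following standard facts without further notice.

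\begin{proposition}
  $\Mod(\Gamma)$ is closed under arbitrary intersections and under the maps
  $M \mapsto c \rightarrow M$ for $c \in H$. If $A \subseteq C$, then every
  model of $A \Rightarrow B$ is a model of $C \Rightarrow B$.
\end{proposition}
\begin{proof}
  All three claims follow from~\eqref{eqn:mod}. For the second one, note that
  $d \otimes A \subseteq c \rightarrow M$ iff
  $(c \otimes d) \otimes A \subseteq M$, and that $c \otimes d \in H$ for
  $c,d \in H$.
\end{proof}

In particular, there is a least model $[A]_\Gamma$ of $\Gamma$ containing $A$.
The degree to which $\Gamma$ entails $A \Rightarrow B$ equals
$S(B,[A]_\Gamma)$, see~\cite[Theorem 3.11]{BeVy}. Accordingly, $\Gamma$ is
non-redundant if $B \nsubseteq [A]_{\Gamma \setminus \{A \Rightarrow B\}}$ for
all $A \Rightarrow B \in \Gamma$.

\section{Witnessed Non-Redundancy: Overview and Related Work}
\label{sec:survey}
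Following~\cite{Vy1}, $\Gamma$ has \emph{saturated consequents} if
$B = [A]_\Gamma$ for all $A \Rightarrow B \in \Gamma$. For brevity, we call a
non-redundant theory with saturated consequents \emph{admissible}. Any finite
theory can be made admissible by saturating its consequents and then deleting
redundant formulas one by one. We say that $A \Rightarrow B \in \Gamma$ is
\emph{witnessed} in $\Gamma$ if
$A \in \Mod(\Gamma \setminus \{A \Rightarrow B\})$. A non-redundant theory has
\emph{witnessed non-redundancy} if all its members are witnessed.

The notion is motivated by bases of data. A formal $\mathbf{L}$-context
$\mathbf{I}$, i.e., a finite object-attribute table with entries in $L$,
induces a closure operator ${}^{\downarrow\uparrow}$ on $L^Y$, see~\cite{BeVy}.
A base of $\mathbf{I}$ is a non-redundant theory whose models are exactly the
fixed points of this operator. A set $\mathcal{P}$ of non-closed
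$\mathbf{L}$-sets is a system of pseudo-intents if a non-closed $P$ belongs to
$\mathcal{P}$ exactly when it is a model of
$\{Q \Rightarrow Q^{\downarrow\uparrow};\, Q \in \mathcal{P},\, Q \ne P\}$.
By~\cite[Theorem 10]{Vy1}, a base has the form
$\{P \Rightarrow P^{\downarrow\uparrow};\, P \in \mathcal{P}\}$ for such a
system iff it has saturated consequents and witnessed non-redundancy.

For an admissible $\Gamma$ and $\varphi = (A \Rightarrow B) \in \Gamma$, put
$P_\varphi = [A]_{\Gamma \setminus \{\varphi\}}$. Admissibility gives
\begin{align}
  A \subseteq P_\varphi \subset B.
  \label{eqn:APB}
\end{align}
The transformation studied in~\cite{Vy1} takes $\Gamma$ to
\begin{align}
  \widehat{\Gamma} =
  \{P_\varphi \Rightarrow B;\, \varphi = (A \Rightarrow B) \in \Gamma\}.
  \label{eqn:hat}
\end{align}
For ordinary implications, closing antecedents under the other formulas is the
idea behind Day's algorithm~\cite{Day}, see also~\cite{Du}. In the graded
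setting, the two closest results are the following.

First, the proof of~\cite[Theorem 9]{Vy1} shows that $\widehat{\Gamma}$ is
equivalent to $\Gamma$ whenever $\Gamma$ is finite and admissible and ${}^*$
is globalization. It orders $\Gamma$ so that each $P_\varphi$ depends only on
earlier formulas. With the identity hedge, such an order may not exist over
the three-element \L ukasiewicz chain, and the equivalence itself may fail
over the three-element G\"odel chain~\cite[Examples 3 and 4]{Vy1}. In the
experiments of~\cite[Section 5]{Vy1}, the transformation never failed over a
\L ukasiewicz chain, which led to the conjecture mentioned above.

Second, \cite[Theorem 1]{Vy2} concerns finite $\mathbf{L}$ and arbitrary
hedges. Its elementary step picks two distinct formulas $A \Rightarrow B$ and
$C \Rightarrow D$ of an admissible theory and replaces $A$ by
$A \cup (S(C,A)^* \otimes D)$. When no step changes the theory any more, the
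outcome is equivalent to the input and has witnessed non-redundancy. This
settles the existence of systems of pseudo-intents over finite lattices,
\L ukasiewicz chains included. Each step, however, works with the outcome of
the previous one, so the theorem does not tell whether~\eqref{eqn:hat} is
equivalent to $\Gamma$. To our knowledge, that question has remained open for
\L ukasiewicz chains, and no bound on the number of stages independent of
$|\Gamma|$ has been given for general hedges.

\section{Results}\label{sec:results}
We begin by allowing~\eqref{eqn:hat} to act on a part of a theory.

\begin{definition}
  Let $\Gamma$ be admissible and $J \subseteq \Gamma$. For
  $\varphi = (A \Rightarrow B) \in \Gamma$, let $\varphi^J$ be
  $P_\varphi \Rightarrow B$ if $\varphi \in J$, and $\varphi$ otherwise. Put
  $\Gamma^J = \{\varphi^J;\, \varphi \in \Gamma\}$. We call $J$ \emph{sound}
  (in $\Gamma$) if $\Gamma^J$ and $\Gamma$ are equivalent.
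\end{definition}

Thus, $\widehat{\Gamma} = \Gamma^\Gamma$. The next lemma shows that
equivalence is the only property at stake.

\begin{lemma}\label{le:basic}
  Let $\Gamma$ be admissible and $J \subseteq \Gamma$. Then,
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    $\Mod(\Gamma) \subseteq \Mod(\Gamma^J)$;
  \item[\itm{2}]
    the map $\varphi \mapsto \varphi^J$ is injective and $\Gamma^J$ is
    non-redundant;
  \item[\itm{3}]
    if $\varphi \in J$ or $\varphi$ is witnessed in $\Gamma$, then
    $\varphi^J$ is witnessed in $\Gamma^J$; in the latter case,
    $\varphi^J = \varphi$;
  \item[\itm{4}]
    if $J$ is sound, then $\Gamma^J$ is admissible.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Antecedents only grow, so each model of $\psi \in \Gamma$ is a model of
  $\psi^J$. This gives \itm{1}. It also shows that $P_\varphi$ is a model of
  $\psi^J$ for all $\psi \ne \varphi$. By~\eqref{eqn:APB}, $P_\varphi$
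  contains the antecedent of $\varphi^J$ but not its consequent, and \itm{2}
  follows. In both cases of \itm{3}, the antecedent of $\varphi^J$ is
  $P_\varphi$. Finally, \eqref{eqn:APB} yields $[P_\varphi]_\Gamma = B$, which
  gives \itm{4}.
\end{proof}

\begin{definition}
  A \emph{run} of length $n$ from an admissible theory $\Gamma$ is a sequence
  $\Gamma = \Gamma_0,\Gamma_1,\ldots,\Gamma_n$ together with sets $J_t$ sound
  in $\Gamma_{t-1}$ such that $\Gamma_t = (\Gamma_{t-1})^{J_t}$ for
  $t = 1,\ldots,n$. The members of $J_t$ are \emph{selected in round} $t$. The
  run is \emph{greedy} if every $J_t$ is maximal under inclusion among the
  sound subsets of $\Gamma_{t-1}$. It is \emph{successful} if $\Gamma_n$ has
  witnessed non-redundancy.
\end{definition}

By Lemma~\ref{le:basic}, all theories in a run are admissible, equivalent, and
of the same size. Since $\emptyset$ is sound, a finite admissible theory has
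greedy runs of every length. We now introduce the invariant which governs the
length of successful runs.

\begin{definition}
  For $g,m \in H$, we say that $g$ \emph{stabilizes} $m$ if
  $(g \rightarrow m)^* = m$, or equivalently, if
  \begin{align}
    \text{for all } c \in H\!:\quad
    c \otimes g \leq m \text{ implies } c \leq m.
    \label{eqn:stab}
  \end{align}
  For $h,g \in H$, we write $h \prec g$ if $h \leq g$ and $g$ stabilizes some
  $m \in H$ with $h \leq m < 1$. The \emph{depth} $\dpt$ is the supremum of
  all $k$ for which there is a sequence
  $h_0 \prec h_1 \prec \cdots \prec h_k$ in $H$.
\end{definition}

\begin{lemma}\label{le:prec}
  Let $h,g \in H$ and $h \leq g$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    If $h \ne 1$, then $h \prec 1$. In particular, $\dpt \geq 1$.
  \item[\itm{2}]
    If $h \prec g$, then $g^n \nleq h$ for all $n$.
  \item[\itm{3}]
    The converse of \itm{2} holds if the powers of $g$ are eventually
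    constant, and also if $H$ is linearly ordered.
  \item[\itm{4}]
    $\dpt = 1$ iff no element of $H \setminus \{1\}$ stabilizes an element
    of $H \setminus \{1\}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For \itm{1}, take $m = h$. For \itm{2}, if $g^n \leq h \leq m$ and $g$
  stabilizes $m$, then $n$ applications of~\eqref{eqn:stab} give $m = 1$.

  For \itm{3}, assume $g^n \nleq h$ for all $n$. If the powers of $g$ are
  eventually equal to $e$, put $m = (e \rightarrow h)^*$. Then $h \leq m < 1$.
  If $c \in H$ and $c \otimes g \leq m$, then
  $c \otimes e = c \otimes g \otimes e \leq h$, and so $c \leq m$. It remains
  to consider a linearly ordered $H$ and strictly decreasing powers. Put
  $m = (\bigwedge_n g^n)^*$, so that $h \leq m < g^n$ for all $n$. If
  $c \in H$ and $c \nleq m$, then $c \nleq g^n$ for some $n$. Hence
  $c \geq g^n$ and $c \otimes g \geq g^{n+1} > m$, which
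  proves~\eqref{eqn:stab}.

  For \itm{4}, if $h_0 \prec h_1 \prec h_2$, then $h_1 \ne 1$ and $h_1$
  stabilizes some $m \ne 1$. Conversely, if $g \ne 1$ stabilizes $m \ne 1$,
  then $0 \prec g \prec 1$.
\end{proof}

Theories are linked to the depth by the following quantity. For
$\varphi = (A \Rightarrow B) \in \Gamma$, put
\begin{align*}
  \rho(\varphi,\Gamma) = S(B,[A]_{\Gamma \setminus \{\varphi\}})^*.
\end{align*}
This is the hedged degree to which $\varphi$ follows from the rest of
$\Gamma$. It is smaller than $1$ if $\Gamma$ is non-redundant. The next lemma
says that in \emph{any} equivalent theory, $P_\varphi$ can be reached from $A$
while using $\varphi$ to no more than this degree. It takes over the role
which the ordering of formulas has in~\cite{Vy1}.

\begin{lemma}\label{le:exch}
  Let $\Gamma$ be admissible, $\varphi = (A \Rightarrow B) \in \Gamma$, and
  let $\Delta$ be equivalent to $\Gamma$. If
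  $N \in \Mod(\Delta \setminus \{\varphi\})$ contains both $A$ and
  $\rho(\varphi,\Gamma) \otimes B$, then $P_\varphi \subseteq N$.
\end{lemma}
\begin{proof}
  Since $A \subseteq N \cap P_\varphi$, it suffices to show that
  $N \cap P_\varphi$ is a model of $\Gamma \setminus \{\varphi\}$. Take
  $C \Rightarrow D \in \Gamma \setminus \{\varphi\}$ and $d \in H$ with
  $d \otimes C \subseteq N \cap P_\varphi$. As $P_\varphi$ is a model of
  $C \Rightarrow D$, we have $d \otimes D \subseteq P_\varphi$. It remains to
  prove $d \otimes D \subseteq N$. Put
  \begin{align*}
    E = D \cap (d \rightarrow N).
  \end{align*}
  The consequent $D = [C]_\Gamma$ contains $C$ and is a model of $\Gamma$,
  hence of $\Delta$. Therefore, $C \subseteq E$ and
  $E \in \Mod(\Delta \setminus \{\varphi\})$.

  We check that $E$ is also a model of $\varphi$. Let $e \in H$ and
  $e \otimes A \subseteq E$. Then $e \otimes B \subseteq D$ because $D$ is a
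  model of $\varphi$. It follows that
  \begin{align*}
    d \otimes e \otimes B \subseteq d \otimes D \subseteq P_\varphi,
  \end{align*}
  and so $d \otimes e \leq \rho(\varphi,\Gamma)$ by~\eqref{eqn:adj}. The
  assumption on $N$ now gives $d \otimes e \otimes B \subseteq N$, i.e.,
  $e \otimes B \subseteq d \rightarrow N$. Thus, $e \otimes B \subseteq E$.

  Consequently, $E$ is a model of $\Delta$, hence of $\Gamma$. From
  $C \subseteq E$ we get $D \subseteq E$, and so $d \otimes D \subseteq N$.
\end{proof}

We can now show that a formula which cannot join a round loses a whole level
of its degree of redundancy in that round.

\begin{lemma}\label{le:drop}
  Let $\Gamma$ be admissible, $J \subseteq \Gamma$ be sound, and
  $\varphi \in \Gamma \setminus J$. If $J \cup \{\varphi\}$ is not sound, then
  $\rho(\varphi,\Gamma^J) \prec \rho(\varphi,\Gamma)$.
\end{lemma}
\begin{proof}
  Write $\varphi = (A \Rightarrow B)$, $\Delta = \Gamma^J$,
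  $g = \rho(\varphi,\Gamma)$, and $h = \rho(\varphi,\Delta)$. Since
  $P_\varphi$ is a model of $\Delta \setminus \{\varphi\}$ containing $A$, we
  have $h \leq g$. By the assumption and Lemma~\ref{le:basic}, the theory
  \begin{align*}
    \Sigma = \Gamma^{J \cup \{\varphi\}} =
    (\Delta \setminus \{\varphi\}) \cup \{P_\varphi \Rightarrow B\}
  \end{align*}
  has a model $M_0$ outside $\Mod(\Gamma) = \Mod(\Delta)$. The only member of
  $\Delta$ which can fail in $M_0$ is $\varphi$. Hence, there is $c_0 \in H$
  with $c_0 \otimes A \subseteq M_0$ and $c_0 \otimes B \nsubseteq M_0$. Then
  $M = c_0 \rightarrow M_0$ is a model of $\Sigma$ with $A \subseteq M$ and
  $B \nsubseteq M$. Put $m = S(B,M)^*$. We have $m < 1$, and $h \leq m$
  because $[A]_{\Delta \setminus \{\varphi\}} \subseteq M$.

  It remains to show that $g$ stabilizes $m$. Let $c \in H$ and
  $c \otimes g \leq m$. Then $N = c \rightarrow M$ is a model of $\Sigma$. It
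  contains $M$, hence $A$, and it contains $g \otimes B$ because
  $c \otimes g \otimes B \subseteq M$. Lemma~\ref{le:exch} gives
  $P_\varphi \subseteq N$. Since $P_\varphi \Rightarrow B \in \Sigma$, we
  obtain $B \subseteq N$, i.e., $c \leq m$.
\end{proof}

The following theorem is our main result. The halving argument at the end of
its proof is familiar from unique-maximum colorings of hypergraphs,
cf.~\cite{CKP,Sm}.

\begin{theorem}\label{th:main}
  Let $\mathbf{L}$ be a complete residuated lattice with a hedge ${}^*$ and
  let $\ell = \dpt$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    If $\ell$ is finite, then every greedy run of length $\ell$ from a finite
    admissible theory is successful.
  \item[\itm{2}]
    For every integer $k$ with $1 \leq k \leq \ell$, there is an admissible
    theory with $2^{k-1}+1$ formulas in $2^{k-1}+2$ attributes from which
    every successful run has length at least $k$.
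  \end{enumerate}
\end{theorem}
\begin{proof}
  \itm{1}
  Let $\Gamma_0,\ldots,\Gamma_\ell$ be a greedy run and suppose that some
  $\varphi \in \Gamma_0$ is never selected. Then $\varphi$ belongs to every
  $\Gamma_t$, and $J_t \cup \{\varphi\}$ is not sound in $\Gamma_{t-1}$ by the
  maximality of $J_t$. Lemmas~\ref{le:drop} and~\ref{le:prec}\,\itm{1} give
  \begin{align*}
    \rho(\varphi,\Gamma_\ell) \prec \cdots \prec \rho(\varphi,\Gamma_1)
    \prec \rho(\varphi,\Gamma_0) \prec 1,
  \end{align*}
  so the depth is at least $\ell+1$, a contradiction. Hence, every formula is
  selected in some round. By Lemma~\ref{le:basic}\,\itm{3}, its replacement is
  witnessed from then on.

  \itm{2}
  Take $h_0 \prec \cdots \prec h_k$. By Lemma~\ref{le:prec}\,\itm{1}, we may
  assume $h_k = 1$. Let $V$ be the set of binary words of length $k-1$. For
  $u,v \in V$, put $\delta(u,v) = h_{t+1}$, where $t$ is the length of the
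  longest common prefix of $u$ and $v$. Then $\delta$ is symmetric,
  $\delta(v,v) = 1$, $\delta(u,v) \leq h_{k-1} < 1$ for $u \ne v$, and
  \begin{align}
    \delta(u',u) \otimes \delta(u,v) \leq
    \delta(u',u) \wedge \delta(u,v) \leq \delta(u',v).
    \label{eqn:ultra}
  \end{align}
  Let $Y = \{x_u;\, u \in V\} \cup \{z,s\}$. For $v \in V$, put
  \begin{align*}
    A_v = \{\gr{\delta(u,v)}{x_u};\, u \in V\}, \qquad
    B_v = A_v \cup \{z,s\}.
  \end{align*}
  Let $\Gamma$ consist of all $\varphi_v = (A_v \Rightarrow B_v)$ and of
  $\sigma = (\{\} \Rightarrow \{s\})$.

  We first check admissibility. By~\eqref{eqn:ultra},
  $\delta(u,v) \otimes A_u \subseteq A_v$. Looking at the attribute $x_u$, we
  see that $S(A_u, A_v \cup \{\gr{a}{z},s\}) = \delta(u,v)$ for every
  $a \in L$. Hence, $A_v \cup \{\gr{a}{z},s\}$ is a model of $\varphi_u$
  iff $\delta(u,v) \leq a$. It is always a model of $\sigma$. The choice
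  $a = 1$ shows that $B_v = [A_v]_\Gamma$, and the choice $a = h_{k-1}$ shows
  that $\varphi_v$ is not redundant. Since $A_v(x_v) = 1$, both $\{\}$ and
  $\{s\}$ are models of all $\varphi_v$. So $\sigma$ has a saturated
  consequent, is not redundant, and is witnessed.

  Let $\Gamma_0,\ldots,\Gamma_n$ be a successful run from $\Gamma$. Being
  witnessed, $\sigma$ belongs to every $\Gamma_t$. No $A_v$ is a model of
  $\sigma$, so each $\varphi_v$ is selected in some round. Let $\tau(v)$ be
  this round and let $C_v \Rightarrow B_v$ be the replacement of $\varphi_v$.
  By Lemma~\ref{le:basic}\,\itm{3},
  \begin{align*}
    \Gamma_n = \{C_v \Rightarrow B_v;\, v \in V\} \cup \{\sigma\}.
  \end{align*}
  For a word $w$ of length $t \leq k-1$, let $V_w$ be the set of words in $V$
  with prefix~$w$. We claim that $\tau$ attains its maximum on $V_w$ at only
  one word.

  Suppose not. Then, for each $v \in V_w$, there is
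  $u \in V_w \setminus \{v\}$ with $\tau(u) \geq \tau(v)$. The formula
  $\varphi_u$ is still present in $\Gamma_{\tau(v)-1}$, so $C_v$ is a model of
  it. From $\delta(u,v) \otimes A_u \subseteq A_v \subseteq C_v$, we get
  \begin{align}
    C_v(z) \geq \delta(u,v) \geq h_{t+1} \qquad (v \in V_w).
    \label{eqn:Cz}
  \end{align}
  Choose $m \in H$ which is stabilized by $h_{t+1}$ and satisfies
  $h_t \leq m < 1$. Let $M$ have value $1$ at $s$ and at all $x_u$ with
  $u \in V_w$, and value $m$ at all other attributes. For $v \in V_w$,
  \eqref{eqn:Cz} gives $S(C_v,M)^* \leq (h_{t+1} \rightarrow m)^* = m$. For
  $v \notin V_w$, we have $S(C_v,M)^* \leq m$ because $C_v(x_v) = 1$. Since
  $m \leq S(B_v,M)$ for all $v$ and $M(s) = 1$, it follows that
  $M \in \Mod(\Gamma_n)$. On the other hand, take $v \in V_w$. For
  $u \notin V_w$, we have $\delta(u,v) \leq h_t \leq m$, so $A_v \subseteq M$.
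  But $B_v \nsubseteq M$ because $M(z) = m < 1$. Hence,
  $M \notin \Mod(\Gamma)$, which contradicts the equivalence of $\Gamma$ and
  $\Gamma_n$ and proves the claim.

  Finally, let $w_0$ be the empty word. For $t < k-1$, let $w_{t+1}$ be the
  one-letter extension of $w_t$ which is not a prefix of the word maximizing
  $\tau$ on $V_{w_t}$. The maxima of $\tau$ on $V_{w_0},\ldots,V_{w_{k-1}}$
  form a strictly decreasing sequence of $k$ numbers from $\{1,\ldots,n\}$.
  Therefore, $n \geq k$.
\end{proof}

For depth one, no selection is needed, and we obtain the exact range of
validity of the construction in~\cite[Theorem 9]{Vy1}. The counterexample in
the proof exploits the same effect as~\cite[Example 4]{Vy1}.

\begin{theorem}\label{th:one}
  Let $\mathbf{L}$ be a complete residuated lattice with a hedge ${}^*$ and
  let $|Y| \geq 3$. The following conditions are equivalent:
  \begin{enumerate}\parskip=0pt
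  \item[\itm{1}]
    $\dpt = 1$, i.e., $(g \rightarrow m)^* \ne m$ for all
    $g,m \in H \setminus \{1\}$.
  \item[\itm{2}]
    For every finite admissible $\Gamma$, the theory $\widehat{\Gamma}$ is
    equivalent to $\Gamma$, has saturated consequents, and has witnessed
    non-redundancy.
  \item[\itm{3}]
    $\widehat{\Gamma}$ is equivalent to $\Gamma$ for every admissible $\Gamma$
    with two formulas.
  \end{enumerate}
  Moreover, \itm{1} implies \itm{2} also if $|Y| < 3$.
\end{theorem}
\begin{proof}
  Assume \itm{1} and let $J$ be a maximal sound subset of $\Gamma$. Any
  $\varphi \in \Gamma \setminus J$ would give
  $\rho(\varphi,\Gamma^J) \prec \rho(\varphi,\Gamma) \prec 1$ by
  Lemma~\ref{le:drop}. Hence, $J = \Gamma$, and \itm{2} follows from
  Lemma~\ref{le:basic}. Trivially, \itm{2} implies \itm{3}.

  If \itm{1} fails, some $g \ne 1$ stabilizes some $m \ne 1$. For distinct
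  $p,q,r \in Y$, put
  \begin{align*}
    A_1 = \{p,\gr{g}{q}\}, \qquad A_2 = \{\gr{g}{p},q\}, \qquad
    B_i = A_i \cup \{r\},
  \end{align*}
  and let $\Gamma$ consist of $\varphi_i = (A_i \Rightarrow B_i)$ for $i=1,2$.
  For $j \ne i$ and $a \in L$, we have $S(A_j, A_i \cup \{\gr{a}{r}\}) = g$,
  so $A_i \cup \{\gr{a}{r}\}$ is a model of $\varphi_j$ iff $g \leq a$.
  Hence, $B_i \in \Mod(\Gamma)$ and
  $P_{\varphi_i} = A_i \cup \{\gr{g}{r}\} \subset B_i$, i.e., $\Gamma$ is
  admissible. For $M = \{p,q,\gr{m}{r}\}$,
  \begin{align*}
    S(P_{\varphi_i},M)^* = (g \rightarrow m)^* = m = S(B_i,M),
  \end{align*}
  so $M \in \Mod(\widehat{\Gamma})$. As $A_1 \subseteq M$ and
  $B_1 \nsubseteq M$, condition \itm{3} fails.
\end{proof}

\begin{remark}
  The first paragraph of the proof also gives a test for individual theories
  which is valid for any depth. If $\Gamma$ is finite and admissible and all
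  the degrees $\rho(\varphi,\Gamma)$ are nilpotent, then $\widehat{\Gamma}$ is
  equivalent to $\Gamma$. Indeed, by Lemma~\ref{le:prec}\,\itm{2},
  $h \prec g$ is impossible for a nilpotent $g$.
\end{remark}

Globalization has $H = \{0,1\}$ and thus depth one, so Theorem~\ref{th:one}
contains \cite[Theorem 9]{Vy1}. It also settles the conjecture.

\begin{corollary}\label{cor:luk}
  $\mathbf{L}$ has depth one with respect to every hedge iff all elements of
  $L \setminus \{1\}$ are nilpotent. In particular, let $\mathbf{L}$ be a
  finite \L ukasiewicz chain or the standard \L ukasiewicz algebra, let
  ${}^*$ be any hedge, and let $\Gamma$ be finite and admissible. Then
  $\widehat{\Gamma}$ is equivalent to $\Gamma$ and has witnessed
  non-redundancy.
\end{corollary}
\begin{proof}
  If $h_0 \prec h_1 \prec h_2$, then $h_1 \ne 1$, and $h_1$ is not nilpotent
  by Lemma~\ref{le:prec}\,\itm{2}. This proves the ``if'' part. Conversely,
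  let $g \ne 1$ be non-nilpotent and put $G = \{0\} \cup \{g^n;\, n \geq 0\}$.
  Every non-empty subset of $G$ has a greatest element, so we may define
  $a^* = \max\{c \in G;\, c \leq a\}$. This is a hedge with $H = G$. The only
  non-obvious axiom holds because $(a \rightarrow b)^* \otimes a^*$ is an
  element of $G$ below $b$. By~\eqref{eqn:stab}, $g$ stabilizes $0$, so the
  depth exceeds one. The last claim follows from Theorem~\ref{th:one}, since
  $a^n = \max\{0,1-n(1-a)\}$ in the \L ukasiewicz structures.
\end{proof}

\begin{example}
  Take the three-element \L ukasiewicz chain with the identity and the theory
  from~\cite[Example 3]{Vy1}, for which the ordering used there does not
  exist:
  \begin{align*}
    \Gamma &= \{\{\gr{0.5}{r}\} \Rightarrow \{p,\gr{0.5}{q},\gr{0.5}{r}\},\;
    \{\} \Rightarrow \{p\}\},\\
    \widehat{\Gamma} &=
    \{\{p,\gr{0.5}{r}\} \Rightarrow \{p,\gr{0.5}{q},\gr{0.5}{r}\},\;
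    \{\gr{0.5}{p}\} \Rightarrow \{p\}\}.
  \end{align*}
  Each formula has enlarged the antecedent of the other, yet nothing is lost.
  The formula $\{\gr{0.5}{p}\} \Rightarrow \{p\}$ applies to $\{\}$ to degree
  $0.5$. This produces its own antecedent, after which it applies fully.
\end{example}

\begin{corollary}
  Let $\dpt$ be finite and let $\Gamma$ be a finite base of a formal
  $\mathbf{L}$-context $\mathbf{I}$ with saturated consequents. After any
  greedy run of length $\dpt$ from $\Gamma$, the antecedents form a system of
  pseudo-intents of\/ $\mathbf{I}$. If $\dpt = 1$, this system is
  $\{P_\varphi;\, \varphi \in \Gamma\}$.
\end{corollary}
\begin{proof}
  Combine Theorems~\ref{th:main} and~\ref{th:one} with
  \cite[Theorem 10]{Vy1}, as stated in Section~\ref{sec:survey}.
\end{proof}

We finally decide when the remaining assumption of~\cite[Theorem 9]{Vy1}, the
finiteness of $\Gamma$, can be removed. Recall that $Y$ is always finite.

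\begin{theorem}\label{th:inf}
  Let $\mathbf{L}$ be a complete residuated lattice with a hedge ${}^*$ and
  let $|Y| \geq 3$. The following conditions are equivalent:
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    $\widehat{\Gamma}$ is equivalent to $\Gamma$ for every admissible
    $\Gamma$, finite or infinite.
  \item[\itm{2}]
    $L$ has no infinite strictly descending sequence, and $0$ and $1$ are the
    only idempotents in $H$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Assume \itm{2}. The powers of any $d \in H \setminus \{1\}$ are eventually
  equal to an idempotent of $H$, so $d$ is nilpotent. Also, every non-empty
  subset of $L$ or of $L^Y$ has a minimal element. By
  Lemma~\ref{le:basic}\,\itm{1}, it suffices to rule out the existence of
  $M \in \Mod(\widehat{\Gamma}) \setminus \Mod(\Gamma)$. Given such an $M$,
  call $\langle c, A \Rightarrow B\rangle \in H \times \Gamma$ a violation if
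  $c \otimes A \subseteq M$ and $c \otimes B \nsubseteq M$. Choose a minimal
  $c$ occurring in a violation; clearly, $c \ne 0$. For this $c$, choose a
  violation $\langle c,\varphi\rangle$, $\varphi = (A \Rightarrow B)$, with
  $B$ minimal.

  We show that $K = (c \rightarrow M) \cap P_\varphi$ is a model of
  $\Gamma \setminus \{\varphi\}$. Let
  $C \Rightarrow D \in \Gamma \setminus \{\varphi\}$, $d \in H$, and
  $d \otimes C \subseteq K$. Then $d \otimes D \subseteq P_\varphi$. If
  $d \otimes D \nsubseteq c \rightarrow M$, then
  $\langle c \otimes d, C \Rightarrow D\rangle$ is a violation, so
  $c \otimes d = c$ by minimality. Hence, $c \otimes d^n = c \ne 0$ for all
  $n$, which forces $d = 1$. But then $D \subseteq P_\varphi \subset B$,
  contrary to the choice of $B$. Thus, $K$ is a model of
  $\Gamma \setminus \{\varphi\}$. It contains $A$, so
  $c \otimes P_\varphi \subseteq M$. Since $M \in \Mod(\widehat{\Gamma})$, we
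  get $c \otimes B \subseteq M$, a contradiction.

  Conversely, assume \itm{1}. The depth is one by Theorem~\ref{th:one}. An
  idempotent $e \in H \setminus \{0,1\}$ would give $0 \prec e \prec 1$ by
  Lemma~\ref{le:prec}, so there is none. Next, we observe that for
  $w,v \in L$ and $g \in H \setminus \{1\}$,
  \begin{align}
    w < v \quad\text{implies}\quad w < v \wedge (g \rightarrow w).
    \label{eqn:socle}
  \end{align}
  Otherwise, $v \wedge (g \rightarrow w) = w$. Put
  $m = (v \rightarrow w)^* < 1$. If $c \in H$ and $c \otimes g \leq m$, then
  $c \otimes v \leq v \wedge (g \rightarrow w) = w$, so $c \leq m$. Thus, $g$
  stabilizes $m$, which is impossible for depth one.

  Suppose now that $u_1 > u_2 > \cdots$ in $L$. Put
  \begin{align*}
    w = \textstyle\bigwedge_n u_n, \qquad
    g_n = (u_n \rightarrow u_{n+1})^*, \qquad
    b_n = u_n \wedge \textstyle\bigwedge_{i \leq n}(g_i \rightarrow w).
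  \end{align*}
  We have $u_n > w$ and $g_i \ne 1$, so $n$ applications of~\eqref{eqn:socle}
  give $b_n > w$. The sequence $b_n$ is non-increasing with infimum $w$.
  Hence, it is strictly decreasing on an infinite set $I$ of indices. Let
  $\Gamma$ consist of the formulas
  \begin{align*}
    \varphi_n = \bigl(\{\gr{u_n}{p}\} \Rightarrow
    \{\gr{u_n}{p},\gr{b_n}{q},r\}\bigr) \qquad (n \in I).
  \end{align*}
  Fix $n \in I$, let $n'$ be its successor in $I$, and let $b \geq b_{n'}$.
  We claim that $C = \{\gr{u_n}{p},\gr{b}{q},r\}$ is a model of $\varphi_i$
  for all $i \in I \setminus \{n\}$. For $i > n$, it contains the consequent.
  For $i < n$, the degree
  $d = S(\{\gr{u_i}{p}\},C)^* = (u_i \rightarrow u_n)^*$ is at most $g_i$, so
  $d \otimes u_i \leq u_n$ and $d \otimes b_i \leq w \leq b$, as required. The
  choice $b = b_n$ shows that the consequent of $\varphi_n$ is saturated, and
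  $b = b_{n'}$ shows that $\varphi_n$ is not redundant. So $\Gamma$ is
  admissible.

  The antecedent of $\varphi_n$ contains that of $\varphi_{n'}$, which gives
  $P_{\varphi_n}(r) = 1$ for all $n \in I$. Therefore,
  $S(P_{\varphi_n},\{p,q\}) = 0$ and $\{p,q\} \in \Mod(\widehat{\Gamma})$. As
  $\{p,q\} \notin \Mod(\Gamma)$, this contradicts \itm{1}.
\end{proof}

\section{Particular Structures of Degrees and Comments}\label{sec:notes}
The depth is easy to read off in the cases met in applications. Call
$h,g \in H$ Archimedean equivalent if $h^n \leq g$ and $g^n \leq h$ for
some~$n$.

\begin{proposition}\label{pr:depth}
  If $H$ is finite, then $\dpt$ is the greatest $k$ for which $H$ contains
  idempotents $e_0 < e_1 < \cdots < e_k$. If $H$ is linearly ordered, then
  $\dpt$ is the number of its Archimedean classes minus one
  (and $\infty$ if there are infinitely many).
\end{proposition}
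\begin{proof}
  Let $H$ be finite and let $e(g)$ be the idempotent which the powers of $g$
  eventually reach. If $h \prec g$, then $e(h) \leq h \wedge e(g)$ and
  $e(g) \nleq h$, so $e(h) < e(g)$. Conversely, idempotents $e < f$ in $H$
  satisfy $e \prec f$ by Lemma~\ref{le:prec}\,\itm{3}.

  If $H$ is linearly ordered, Lemma~\ref{le:prec}\,\itm{2},\,\itm{3} says that
  $h \prec g$ iff $h \leq g$ and the two elements lie in different classes.
  The classes are convex, and the claim follows.
\end{proof}

Consider the identity hedge. A finite residuated chain with $t$ idempotents
has depth $t-1$. The experiments in~\cite[Figure 1]{Vy1} use $11$-element
chains with $t = 2,\ldots,11$ and record failures of~\eqref{eqn:hat} for every
$t$ except $t = 2$. Theorem~\ref{th:one} shows that this is the exact dividing
line, and Theorem~\ref{th:main} shows that $t-1$ rounds are sufficient and in
the worst case necessary. The Boolean algebra with $n$ atoms has depth $n$.

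Next, take a continuous t-norm on $[0,1]$, again with the identity. If it has
finitely many idempotents, it is an ordinal sum of $a$ \L ukasiewicz and $b$
product components which cover $[0,1]$, see~\cite{KMP}. A component on $[e,f]$
contributes the class $[e,f)$ in the first case, and the classes $\{e\}$ and
$(e,f)$ in the second. The only other class is $\{1\}$, so the depth is
$a + 2b$. With infinitely many idempotents, as for the G\"odel t-norm, the
depth is infinite. In particular, the product t-norm has depth two:
\eqref{eqn:hat} can fail although $0$ and $1$ are the only idempotents.

Absence of further idempotents is therefore too weak to characterize depth one
over infinite lattices. Nilpotency of all elements of $H \setminus \{1\}$ is
in general too strong, as the next example shows. It is modeled on the
T-nilpotent ideals of Bass~\cite{Ba}.

\begin{example}
  Let $R$ be the quotient of $\mathbb{Q}[x_1,x_2,\ldots]$ by all $x_ix_j$ with
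  $i \ne j$ and all $x_i^{i+1}$. The ideals of $R$, with the product of
  ideals, form a complete residuated lattice. Take the identity hedge. Every
  proper ideal is contained in $g = (x_1,x_2,\ldots)$, and $g$ is not
  nilpotent because $x_i^i \ne 0$. Let $m$ be a proper ideal. If $m = g$, put
  $c = R$. Otherwise, choose $x_i \notin m$ and put $c = (x_i^j)$ for the
  greatest $j$ with $x_i^j \notin m$. In both cases, $c \otimes g \leq m$ and
  $c \nleq m$. Hence, no proper ideal stabilizes $m$, and the depth is one.
\end{example}

We close with two comments on scope. First, runs preserve the number of
formulas. They turn a minimal base into a minimal base, but we do not claim
that they produce a minimal base from an arbitrary one, as is the case under
globalization on finite lattices~\cite[Corollary 11]{Vy1}. Second,
Theorem~\ref{th:main} counts rounds and not running time. For depth one, the
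whole transformation consists of $|\Gamma|$ independent computations of least
models. For greater depth, a maximal sound set has to be found in each round.
Subsets of sound sets are sound, because $J' \subseteq J$ gives
$\Mod(\Gamma) \subseteq \Mod(\Gamma^{J'}) \subseteq \Mod(\Gamma^J)$, so
$|\Gamma|$ successive equivalence tests suffice for this. We leave open
whether the selection itself can be made by independent tests, and how many
formulas are needed to force $k$ rounds over a given structure of degrees.

\end{document}
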